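# How Many Channels Does PDHG-Net Need? Exact Width Thresholds for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

PDHG-Net (Li et al., 2024) unrolls the primal-dual hybrid gradient (PDHG) method for linear programming (LP) into a ReLU network. Ten channels are known to suffice both for reproducing PDHG and for reaching accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ neurons. We determine how far this width can be lowered. Exact layerwise reproduction of PDHG from arbitrary initial points is possible with six channels and impossible with five. For solving normalized LPs with finite variable bounds from the zero initial point, the threshold is three. Three channels attain worst-case error $\Theta(1/K)$ at depth $K$, the best order at any width. Every two-channel network, however deep, makes a constant error on some LP with 26 variables and one equality constraint. If biases are allowed and the error is measured in probability, the threshold falls to two. On one explicit distribution, the infimum of the squared loss over networks with biases is at least a constant at width one, $\Theta(K^{-2})$ at width two, and zero at width three for $K\ge10$.

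## 1. Introduction

First-order methods such as PDHG (Chambolle & Pock, 2011) are attractive for large LP problems because their main cost is matrix-vector multiplication. Learning to optimize tries to speed them up by turning their iterations into trainable layers. PDHG-Net (Li et al., 2024) does so through *channel expansion*: each variable and each constraint carries several numbers, and the trainable matrices act on these channels. One network therefore applies to LPs of all sizes, and its memory use is proportional to its width.

Li et al. prove that ten channels can reproduce PDHG exactly, and they deduce a bound of $\mathcal O(1/\epsilon)$ neurons. Both results are sufficient conditions. They leave open whether channel expansion is needed at all, and whether depth can replace it. This leads to our question:

> *How many channels does an unrolled first-order method need in order to solve LP problems?*

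The answer depends on the variable bounds. The costs and right-hand sides are supplied to every layer, but the bounds enter only at the input and must be remembered. Two channels can hold them, and can even compute one projection. We show that with only two channels, the first nonlinear measurement of the instance erases a bound that may be needed later.

Our contributions are as follows.

- **Exact Alignment:** The alignment theorem of Li et al., for arbitrary initial points, holds with six channels and fails with five.
- **A Three-Channel Network:** Their $\mathcal O(1/\epsilon)$ guarantee holds at width three for normalized LPs with finite bounds and zero initialization. Width two suffices if the lower bounds are zero. Width one suffices if, in addition, there are no upper bounds.
- **A Lower Bound at Every Depth:** These widths are optimal. The lower bound holds for LPs of a fixed small size, even with biases and with unlimited memory and computation at the constraints.
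- **Training Loss:** With biases, two channels can fit any distribution of solvable LPs with finite bounds, in probability. However, on an explicit distribution they need depth $\Theta(\epsilon^{-1/2})$ to reach squared loss $\epsilon$, while three channels need at most ten layers.

## 2. Width Thresholds for PDHG-Net

### 2.1 PDHG and PDHG-Net

An LP problem $\mathcal M=(G;l,u,c;h)$, with $G\in\mathbb R^{m\times n}$ and $l\le u$, is

$$\min\ c^\top x\quad\text{s.t.}\quad Gx\ge h,\quad l\le x\le u .$$

Bounds are finite unless stated otherwise. Let $\mathcal Z=[l,u]\times\mathbb R^m_{\ge0}$ and $L(x,y)=c^\top x-y^\top Gx+h^\top y$. For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$, put

$$\operatorname{Gap}(\hat z,z)=L(\hat x,y)-L(x,\hat y).$$

We write $t^+=\max(t,0)$ and $t^-=(-t)^+$, and $\Pi$ for the projection onto $[l,u]$. Vector norms are Euclidean unless marked otherwise. One PDHG step maps $z=(x,y)$ to $\mathcal Tz=(x',y')$, where

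$$x'=\Pi\big(x-\tau(c-G^\top y)\big),\qquad y'=\big(y+\sigma(h-2Gx'+Gx)\big)^+ .$$

PDHG-Net starts from $X^0=[x^0,l,u,c]$ and $Y^0=[y^0,h]$. For $k=0,\dots,K-1$ it computes

$$
\begin{aligned}
X^{k+1}&=\operatorname{ReLU}\big(X^kU_x^k-\tau_k(c\mathbf 1^\top-G^\top Y^kU_y^k)\big),\\
Y^{k+1}&=\operatorname{ReLU}\big(Y^kV_y^k+\sigma_k(h\mathbf 1^\top-2GX^{k+1}W_x^k+GX^kV_x^k)\big).
\end{aligned}\tag{1}
$$

As in the proof of Li et al., linear readouts of $X^K$ and $Y^K$ give the output $Z\in\mathbb R^{n+m}$. The network has *depth* $K$. It has *width* $d$ if $X^k$ and $Y^k$ have at most $d$ columns for all $k\ge1$. A PDHG-Net *with biases* may also add a trainable constant to each pre-activation channel and each readout. Except in Theorem 2.1, we take $x^0=0$ and $y^0=0$.

### 2.2 Exact Alignment

Fix $\tau,\sigma>0$. Let $(x^k,y^k)$ be the PDHG iterates, and $(\bar x^k,\bar y^k)$ the averages of iterates $1,\dots,k$. Call a PDHG-Net *aligned* if, at each layer $k\ge1$, the vectors $x^k,\bar x^k$ are linear combinations of the channels of $X^k$, and $y^k,\bar y^k$ are linear combinations of those of $Y^k$. The coefficients must be the same for all LPs and all initial points. This is the property that Li et al. establish at width ten.

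**Theorem 2.1.** *Aligned PDHG-Nets of width six exist at every depth. Every aligned PDHG-Net of depth at least two has at least six channels in $X^1$.*

Solving an LP asks less than imitating PDHG, and it can be done with fewer channels.

### 2.3 Design of a Three-Channel Network

The construction rests on two ideas.

**Anchoring in place of averaging.** A running average occupies a channel. Halpern's iteration with anchor zero needs no such channel, because it only rescales the current iterate.

**An interval in two nonnegative channels.** Put

$$A=u-l+l^+,\qquad B=u-l+l^- .$$

Then $l=A-B$ and $u-l=\min(A,B)$. One further channel computes the projection of any $v$ in three layers:

$$s_1=(v-A+B)^+,\quad s_2=(A-s_1)^+,\quad s_3=(B-A+s_2)^+,\quad \Pi(v)=A-s_3. \tag{2}$$

**Theorem 2.2.** *Let $J\ge1$ and $\delta>0$. For each row of the table there is a PDHG-Net of the stated width and depth with the following property. On every LP of that class with $\|G\|_2\le1$, of any size, its output is within $\delta\|(c,h)\|$ of a point $\hat z\in\mathcal Z$ such that*

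$$\operatorname{Gap}(\hat z,z)\le\frac{\|z\|^2}{J+1}\qquad\text{for all }z\in\mathcal Z .$$

| Class of bounds | Width | Depth |
|---|---|---|
| $l=0$, $u=+\infty$ (the bounds are not read) | 1 | $J$ |
| $l=0$, $u$ finite | 2 | $2J$ |
| $l,u$ finite | 3 | $3J+1$ |

The tolerance $\delta$ appears because (1) adds $c$ and $h$ to every channel. Reducing $\delta$ enlarges the weights but adds no neurons.

### 2.4 Two Channels Fail at Every Depth

Our lower bounds apply to a larger class of models. An *extended network* has primal layers

$$X^{k+1}=\operatorname{ReLU}\big(X^kU_k+c\,\mathbf a_k^\top+\mathbf 1\mathbf b_k^\top+G^\top Y^kU'_k\big)$$

and affine readouts. Each row of $Y^{k+1}$ is an arbitrary function of the corresponding rows of $Y^k$, $h$, $GX^{k+1}$ and $GX^k$. This function is shared by all rows and may have any output dimension. The *primal width* counts only the channels of $X^1,\dots,X^K$. PDHG-Nets, with or without biases, are extended networks.

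**Theorem 2.3.** *For every extended network of primal width two, of any depth, there is an LP with the following properties.*

1. *It has 26 variables and one equality constraint, written as two inequalities. It has $\|G\|_2=1$, $\|(c,h)\|\le15$, bounds in $[-1,5]$, and an optimal pair of norm at most $15$.*
2. *Some variable has the same value in all optimal solutions, and the network misses this value by at least $1/2$.*

*For primal width one, the LP can be chosen with $l=0$.*

The obstacle is not the projection itself. On bounded data, the two layers $s_1=(l-v)^+$ and $s_2=(u-v-s_1)^+$ give $\Pi(v)=u-s_2$. Here the second channel holds a shifted copy of $u$, and $v$ is supplied through $c$ and $G^\top Y$. The proof instead builds an LP whose messages cancel until a ReLU clips. By that time information about a bound has been lost, and no constraint has seen it.

To state the resulting dichotomy, call an LP *normalized* if $\|G\|_2\le1$, $\|(c,h)\|\le1$, and some optimal pair has norm at most one. Define

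$$\operatorname{err}(Z)=\inf_{\hat z\in\mathcal Z}\Big(\|Z-\hat z\|+\sup_{z\in\mathcal Z,\ \|z\|\le1}\operatorname{Gap}(\hat z,z)\Big).$$

Let $\mathcal E(K,d)$ be the infimum, over PDHG-Nets of depth $K$ and width $d$, of the worst error on normalized LPs with finite bounds.

**Corollary 2.4.** *For $d\le2$ and every $K$, we have $\mathcal E(K,d)\ge1/450$. For $d\ge3$ and $K\ge4$,*

$$\frac1{11K}\le\mathcal E(K,d)\le\frac3K .$$

*In each class of Theorem 2.2, the listed width is the smallest at which the worst error on normalized LPs can tend to zero.*

### 2.5 Network Training

Training measures the error under a distribution, which cannot adapt to the network. This changes the threshold.

**Theorem 2.5.** *Consider any probability distribution on LPs that have finite bounds and an optimal solution. For every $\epsilon>0$, some PDHG-Net with biases and width two is within $\epsilon$ of the least-norm optimal pair with probability at least $1-\epsilon$.*

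Good performance on random instances therefore cannot rule out the failure in Theorem 2.3. The third channel still has a large effect on the depth required. Consider the population version $\mathcal L=\mathbb E\|Z-z^*\|^2$ of the training loss of Li et al.

**Theorem 2.6.** *There is an explicit distribution on LPs as in part 1 of Theorem 2.3, with optimal labels $z^*$, for which the following hold.*

1. *Every extended network of primal width one has $\mathcal L\ge1/6$. No sequence of such networks converges to the labels in probability.*
2. *Every extended network of primal width two and depth $K$ has $\mathcal L\ge1/(768K^2)$. PDHG-Nets with biases and width two attain $\mathcal L=\mathcal O(K^{-2})$.*
3. *PDHG-Nets of width three and any fixed depth $K\ge10$, without biases, attain arbitrarily small $\mathcal L$.*

*The lower bounds hold for every choice of optimal labels.*

## 3. Conclusions and Future Direction

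For LPs with general finite bounds, channel expansion is necessary. The minimum width is six for exact alignment, three for worst-case approximation, and two for approximation in probability with biases. Beyond three channels, the worst-case error improves by at most a constant factor.

These results concern representation, and we do not show that training finds the constructed weights. The proof of Theorem 2.3 uses that ReLU is not injective and that the nodes carry no identifiers. It remains open whether leaky ReLU or random initial points lower the worst-case threshold.

## A. Related Work

### A.1 Networks and First-Order Methods for LP

The closest work is that of Li et al. (2024), whose construction we compress in Theorem 2.1. Chen et al. (2023) prove that graph networks can represent LP solutions, and Qian et al. (2024) simulate interior-point methods. Yang et al. (2024) and Chen et al. (2026) unroll primal-dual methods for other problem classes. These are sufficiency results. We know of no earlier lower bound on the width of an unrolled LP solver that holds at every depth.

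The iteration behind Theorem 2.2 is known. It is the method of Halpern (1967), analyzed by Lieder (2021) and applied to PDHG by Lu & Yang (2024). We use the potential argument of Diakonikolas (2020). The bound $1/(11K)$ in Corollary 2.4 uses the standard chain construction (see Scaman et al., 2017; Ouyang & Xu, 2021) and is included for completeness.

### A.2 Minimum Width of Neural Networks

Hanin & Sellke (2017) and Johnson (2019) show that narrow feedforward networks have unbounded level sets. Lemma D.2 is a version of their observation. It does not by itself bound the width of PDHG-Net, where a variable receives new inputs at every layer and can store data at its neighbors. Our hard LP removes that possibility.

Park et al. (2021) separate the minimum widths for uniform and $L^p$ approximation. The proof of Theorem 2.5 adapts their encoding strategy, the width-two encoding idea of Kim et al. (2024), and the max-min strings of Hanin & Sellke. The graph network bounds of Loukas (2020) count transmitted bits, so more depth can overcome them. Ours allow exact real arithmetic, and Theorem 2.3 allows any depth.

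## B. Proof of Theorem 2.1

**Six channels suffice.** Take $\tau_k=\tau$ and $\sigma_k=\sigma$. Put

$$w^k=x^k-\tau(c-G^\top y^k),\qquad s^k=\sum_{j=1}^k(x^j-l)\ge0 .$$

We maintain that fixed combinations of the channels of $X^k$ give $x^k$, $l$, $u$, $s^k$, and a vector $\mu^k\ge|l|+\tau c^+$. They then also give $\bar x^k=l+s^k/k$. We use the identity

$$x^{k+1}=l+(w^k-l)^+-(w^k-u)^+ .$$

In the first layer $c$ is an input channel, so the term $-\tau c$ can be cancelled where it is unwanted. Choose

$$X^1=\big[(w^0-l)^+,\ (w^0-u)^+,\ u-l,\ l^+,\ l^-,\ c^+\big].$$

This has the required property. For $k\ge1$, let $\mu^{k+1}=2\mu^k-\tau c\ge|l|+\tau c^+$ and choose

$$X^{k+1}=\big[(w^k-l)^+,\ (w^k-u)^+,\ \mu^{k+1},\ \mu^{k+1}+l,\ \mu^{k+1}+u-l,\ \mu^{k+1}+s^k\big].$$

Each pre-activation contains the term $-\tau c$, as (1) requires. The last four are nonnegative and pass through ReLU unchanged. The property is therefore preserved.

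On the dual side take $Y^1=[y^1,\nu^1]$ with $\nu^1=\sigma h^-$. Then take

$$Y^{k+1}=\Big[y^{k+1},\ \nu^{k+1},\ \nu^{k+1}+\sum_{j=1}^ky^j\Big],\qquad \nu^{k+1}=2\nu^k+\sigma h\ge\sigma h^- .$$

This has the form (1), and its channels give $y^{k+1}$ and $\bar y^{k+1}$.

**Five channels do not suffice.** Suppose an aligned network has five channels in $X^1$, some of which may be zero.

*Step 1: the second layer.* Take one variable, $y^0=0$, and the two constraints $\gamma x\ge t/|\gamma|$ and $\gamma x\ge-t/|\gamma|$, where $t\ge0$ and $\gamma\neq0$. Then $G^\top Y^0=0$, so $X^1$ depends only on $(x^0,l,u,c)$.

Let $\gamma\to0$ with fixed sign, and put $\theta=t\operatorname{sign}\gamma$. Then $G^\top y^1\to\sigma\theta$. By homogeneity of ReLU, $G^\top Y^1$ tends to $\theta$ times a fixed row vector. Alignment at layer two thus gives fixed vectors $\alpha,\xi$ such that, for all $\theta\in\mathbb R$,

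$$\Pi(x^1-\tau c+\tau\sigma\theta)=\sum_j\alpha_j\big((X^1U^1_x)_j-\tau_1c+\tau_1\theta\xi_j\big)^+ . \tag{3}$$

The left side depends on $\theta$, so $\tau_1\ne0$. Letting $\theta\to\pm\infty$ shows that *$X^1$ and $c$ determine both $l$ and $u$.*

*Step 2: four channels are forced.* Use coordinates $(w,l,u,c)$, with $w=x^0-\tau c$ and $l\le u$. The channels of $X^1$ are $\lambda_j^+=(\lambda_j+|\lambda_j|)/2$ for linear forms $\lambda_j$. A combination of them equals

$$\Pi(w)=\tfrac12\big(l+u+|w-l|-|w-u|\big).$$

Group the nonzero forms by proportionality. Each group, except that of $u-l$, has its own kink hyperplane meeting the interior of the domain. Comparing kinks shows that the groups of $w-l$ and $w-u$ both occur. It also shows that any group other than these three contributes a linear function. That function is nonzero only if the group contains forms of both signs.

At $(1,1,1,0)$ the forms $w-l$, $w-u$ and $u-l$ vanish, while $\Pi(w)=1$. So a further group contributes, and up to scaling it contains two channels $\lambda^+,\lambda^-$. There is no room for a second such group. Comparing linear parts now shows that $\lambda$ does not involve $c$.

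*Step 3: the fifth channel.* Call its form $\mu$. If $\mu$ did not involve $c$, take $w=l=u=1$ and $\theta=0$, and let $\tau_1c\to+\infty$. The left side of (3) would equal $1$ and the right side would become $0$. So $\mu$ involves $c$. It is then alone in its group and contributes nothing to $\Pi(w)$.

The signs of the first two forms now determine $\lambda$ up to scaling. In each case, some small change of the bounds leaves the first four channels unchanged:

| First two forms | $\lambda$ | Region | Change |
|---|---|---|---|
| $w-l,\ w-u$ | $l$ | $w<l<u$ | vary $u$ |
| $l-w,\ u-w$ | $u$ | $l<u<w$ | vary $l$ |
| $l-w,\ w-u$ | $w$ | $l<w<u$ | vary $l$ |
| $w-l,\ u-w$ | $l+u-w$ | $l<u<w$ | vary $l$ and $w$ equally |

Take two points related by this change, and a common $c$ for which $\mu<0$ at both. They have the same $X^1$ and $c$ but different bounds, which contradicts Step 1. ∎

## C. Proof of Theorem 2.2

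Call a network *selective* if its layers have the form

$$
\begin{aligned}
X^{k+1}&=\operatorname{ReLU}(X^kU_k+c\,\mathbf a_k^\top+G^\top Y^kU_k'),\\
Y^{k+1}&=\operatorname{ReLU}(Y^kV_k+h\,\mathbf e_k^\top+GX^{k+1}W_k+GX^kW_k'),
\end{aligned}
$$

possibly with biases, and each $\mathbf a_k$ and $\mathbf e_k$ has at most one nonzero entry. Such layers can copy nonnegative channels unchanged. In particular, the depth can always be increased by padding.

**Lemma C.1.** *Given a selective network and $\Lambda,\delta>0$, there is a PDHG-Net of the same width and depth whose output differs by at most $\delta\|(c,h)\|$ whenever $\|G\|_2\le\Lambda$. It has biases only if the given network does.*

*Proof.* Replace the zero entries of each $\mathbf a_k$ and $\mathbf e_k$ by $\pm\eta$, so that all entries of each vector have the same sign. Every layer is Lipschitz in the previous states in the Frobenius norm, with a constant depending only on its matrices and $\Lambda$. By induction the output changes by at most $C\eta\|(c,h)\|$, where $C$ does not depend on $\eta$ or the LP. Choose $\eta\le\delta/C$.

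Now divide primal channel $i$ of layer $k+1$ by the new $|\mathbf a_{k,i}|$, and multiply its outgoing weights by the same number. Do likewise on the dual side. ReLU is positively homogeneous, so the output is unchanged. The layers now have the form (1) with $\tau_k,\sigma_k\in\{\pm1\}$. ∎

**Lemma C.2.** *Let $\|G\|_2\le1$ and $\tau=\sigma=1$. Put $z^0=0$ and $z^{j+1}=\mathcal T(\beta_jz^j)$, where $\beta_j=j/(j+1)$. Then $\operatorname{Gap}(z^J,z)\le\|z\|^2/(J+1)$ for all $J\ge1$ and $z\in\mathcal Z$.*

*Proof.* The matrix $P=\begin{pmatrix}I&G^\top\\G&I\end{pmatrix}$ satisfies $0\preceq P\preceq2I$. Adding the optimality conditions of the two projections gives the usual PDHG inequality (cf. Chambolle & Pock, 2016):

$$\operatorname{Gap}(\mathcal Tv,z)\le\langle v-\mathcal Tv,\ \mathcal Tv-z\rangle_P\qquad(z\in\mathcal Z). \tag{4}$$

Let $v_j=\beta_jz^j$ and $r_j=v_j-\mathcal Tv_j$. Apply (4) to the pairs $(v_j,\mathcal Tv_{j+1})$ and $(v_{j+1},\mathcal Tv_j)$, and add. Since Gap is antisymmetric,

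$$\langle r_{j+1}-r_j,\ v_{j+1}-v_j\rangle_P\ge\|r_{j+1}-r_j\|_P^2\ge\tfrac12\|r_{j+1}-r_j\|_P^2 .$$

The recursion also gives

$$v_{j+1}-v_j=-r_j-\frac{v_{j+1}}{j+1}=-\frac{(j+1)r_j+v_j}{j+2}.$$

Use the first expression in the product with $r_{j+1}$, and the second in the product with $r_j$. Multiplying by $(j+1)(j+2)$ yields $\Phi_{j+1}\le\Phi_j$, where

$$\Phi_j=\tfrac12j(j+1)\|r_j\|_P^2+(j+1)\langle r_j,v_j\rangle_P .$$

As $\Phi_0=0$, we obtain $\langle r_j,v_j\rangle_P\le-\frac j2\|r_j\|_P^2$. By (4),

$$\operatorname{Gap}(z^{j+1},z)\le-\Big(\frac j2+1\Big)\|r_j\|_P^2+\|r_j\|_P\|z\|_P\le\frac{\|z\|_P^2}{2(j+2)}\le\frac{\|z\|^2}{j+2}. \qquad ∎$$

It remains to compute $z^J$ with a selective network. Iteration $j$ reads

$$x^{j+1}=\Pi(v),\qquad y^{j+1}=(q+h-2Gx^{j+1})^+,$$

where $v=\beta_j(x^j+G^\top y^j)-c$ and $q=\beta_j(y^j+Gx^j)$.

*Finite bounds.* The first layer computes $[l^+,l^-,u-l]$, of which $A$ and $B$ are linear combinations. Each iteration then uses three layers. Two primal channels hold $A$ and $B$, and the third holds $s_1,s_2,s_3$ in turn. To check (2), note that $A-s_2=\min(s_1,A)$. Hence

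$$B-s_3=\min(s_1,A,B)=\min\big((v-l)^+,u-l\big)=\Pi(v)-l .$$

The first dual layer of the block stores $[q^+,q^-]$, which is possible because it still has access to $Gx^j$. The second copies these channels, and the third computes $y^{j+1}$.

*The case $l=0$ with finite $u$.* Keep $u$ in one channel. Compute $s_1=v^+$ and $s_2=(u-s_1)^+$ in the other, so that $\Pi(v)=u-s_2$. The two dual layers compute $[q^+,q^-]$ and then $y^{j+1}$.

*The case $l=0$, $u=+\infty$.* Here $\Pi(v)=v^+$, so each iteration is one layer of width one.

Lemmas C.1 and C.2 complete the proof, with $\hat z=z^J$. ∎

## D. Proofs of Theorem 2.3 and Corollary 2.4

### D.1 The Hard Instances

Let $\kappa\in\{\pm1\}$ and $0\le b-a\le6$. The LP $\mathcal M(a,b,\kappa)$ has $h=0$, and $G$ has the two rows $g^\top/8$ and $-g^\top/8$. Its variables are listed below.

| Variables | Copies | $g_j$ | $c_j$ | $[l_j,u_j]$ | $x_j^*$ |
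|---|---|---|---|---|---|
| probe I | 6 | $1$ | $-1$ | $[0,4]$ | $2+(b-a)/3$ |
| probe II | 6 | $1$ | $1$ | $[0,2]$ | $0$ |
| probe III | 6 | $-1$ | $-1$ | $[0,2]$ | $2$ |
| probe IV | 6 | $-1$ | $1$ | $[0,4]$ | $0$ |
| $x_{25}$ | 1 | $2$ | $\kappa$ | $[a,b]$ | $a$ |
| $x_{26}$ | 1 | $-2$ | $\kappa$ | $[a,b]$ | $b$ |

Since $\|g\|^2=32$, we have $\|G\|_2=1$. The listed $x^*$ lies in the box and satisfies $g^\top x^*=0$. For $y^*=(0,8)$, the reduced costs are $\rho=c-G^\top y^*=c+g$. Variables with $\rho_j>0$ are at their lower bounds, and those with $\rho_j<0$ are at their upper bounds. So $z^*=(x^*,y^*)$ is optimal.

Moreover $\rho_{25}\ge1$ and $\rho_{26}\le-1$. Thus every $\hat z\in\mathcal Z$ satisfies

$$\operatorname{Gap}(\hat z,z^*)=\rho^\top(\hat x-x^*)\ge|\hat x_{25}-a|+|\hat x_{26}-b| . \tag{5}$$

In particular, all optimal solutions have $(x_{25},x_{26})=(a,b)$.

We use only pairs $(a,b)$ within $\ell_\infty$ distance one of $(0,2)$ or $(0,4)$. For these, $0\le b-a\le6$, $\|c\|^2=26$ and $\|z^*\|^2\le210$. So part 1 of Theorem 2.3 holds.

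### D.2 Two Lemmas

Fix an extended network. Let $f_k(l,u,c)$ be the state at layer $k$ of a variable that receives only zero messages. Let $k_*\ge1$ be the first layer at which $f_k$ has a zero coordinate at the data of some probe. Put $k_*=\infty$ if there is no such layer.

**Lemma D.1.** *Let $1\le k\le\min(k_*,K)$. On $\mathcal M(a,b,\kappa)$, row $j$ of $X^k$ equals $f_k(l_j,u_j,c_j)$. For fixed $\kappa$, the final output depends on $(a,b)$ only through $f_k(a,b,\kappa)$.*

*Proof.* The table shows that $\sum_{j\le24}g_j\pi(l_j,u_j,c_j)=0$ for every affine map $\pi$. For $i<k_*$, no ReLU up to layer $i$ clips a probe. On the four probes, $f_i$ therefore agrees with one affine map, the one obtained by deleting all ReLUs.

Suppose the rows of $X^0,\dots,X^i$ are given by $f_0,\dots,f_i$, where $i<k_*$. The probes cancel in $GX^0,\dots,GX^i$. Variables 25 and 26 also cancel, because they have equal states and opposite columns. Hence both constraints have had identical inputs, and the two rows of $Y^i$ are equal. The rows of $G$ are opposite, so $G^\top Y^i=0$. Thus the rows of $X^{i+1}$ are given by $f_{i+1}$. This proves the first claim by induction.

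Variables 25 and 26 cancel in $GX^k$ as well. So neither $Y^k$ nor the probe rows of $X^k$ depend on $(a,b)$. The remaining layers use only $X^k,Y^k,G,c,h$, which gives the second claim. ∎

**Lemma D.2.** *Let $f=\phi_k\circ\dots\circ\phi_1$, where each $\phi_i(v)=\operatorname{ReLU}(M_iv+t_i)$ maps $\mathbb R^p$ to $\mathbb R^p$. If $f(\omega)$ has a zero coordinate, then $f$ is constant on an unbounded continuous path starting at $\omega$.*

*Proof.* In two situations, $\phi_i$ is constant on a ray from $v$. If $M_i$ is singular, take a direction in its kernel. If $M_i$ is invertible and coordinate $r$ of $\phi_i(v)$ is zero, take the direction $-M_i^{-1}e_r$.

This proves the case $k=1$. For $k>1$, induction gives an unbounded path $\Gamma$ from $\phi_1(\omega)$ on which $\phi_k\circ\dots\circ\phi_2$ is constant. If one of the two situations applies to $\phi_1$ at $\omega$, use the ray. Otherwise, follow $M_1^{-1}(\Gamma-t_1)$ while $\Gamma$ stays in the open positive orthant. If it stays there forever, this path is unbounded. If not, the second situation applies at the first exit point, and we continue along the ray. ∎

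### D.3 Proof of Theorem 2.3

Pad every primal layer to exactly two channels. If $k_*=\infty$, Lemma D.1 shows that variables 25 and 26 receive the same output. On $\mathcal M(0,2,1)$, one of them is then wrong by at least one.

Otherwise, choose a probe at which $f_{k_*}$ has a zero coordinate. Let $\omega$ be its pair of bounds and $\kappa$ its cost. Apply Lemma D.2 to $f_{k_*}(\cdot,\cdot,\kappa)$. By continuity, the path contains a point $\omega'$ with

$$\|\omega'-\omega\|_\infty=1,\qquad f_{k_*}(\omega',\kappa)=f_{k_*}(\omega,\kappa).$$

By Lemma D.1, the network gives the same output on $\mathcal M(\omega,\kappa)$ and $\mathcal M(\omega',\kappa)$. The optimal values of $(x_{25},x_{26})$ in these LPs are $\omega$ and $\omega'$. So on one of them, one of these two variables is wrong by at least $1/2$.

For primal width one, fix $a=0$ and repeat the argument with one channel. Lemma D.2 is then applied with $p=1$ to the map $u\mapsto f_{k_*}(0,u,\kappa)$. ∎

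### D.4 Proof of Corollary 2.4

Divide $c,h,l,u$ in the LP of Theorem 2.3 by $15$. The result is normalized. By homogeneity of (1), outputs and distances are divided by $15$, while gaps are divided by $225$. By (5) and the triangle inequality, the error is at least $1/450$. The same argument applies at width one when $l=0$.

For the upper bound, apply Theorem 2.2 with $J=\lfloor(K-1)/3\rfloor$, padding to depth $K$. Then $J+1\ge K/3$, and we let $\delta\to0$. The other two classes follow in the same way.

For the lower bound at arbitrary width, let $\gamma=(11K)^{-1/2}$ and $s=\pm1$. Take variables $x_0,\dots,x_K\in[-\gamma,\gamma]$, constraints $\pm(x_j-x_{j+1})/3\ge0$, and objective $s\gamma x_0$. An optimal pair has $x^*=-s\gamma\mathbf 1$ and multiplier $3\gamma$ on each row with sign $s$. Its squared norm is $(10K+1)\gamma^2\le1$, and $\|G\|_2\le2\sqrt2/3$. So the LP is normalized.

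The only nonzero reduced cost is $s\gamma$, at $x_K$. Hence $\operatorname{Gap}(\hat z,z^*)=\gamma|\hat x_K+s\gamma|$ on $\mathcal Z$. After $K$ layers, the output at $x_K$ depends only on variables at most $K-1$ links away, so it does not depend on $s$. For one sign it is at distance at least $\gamma$ from $-s\gamma$. The error is then at least $\gamma^2$. ∎

## E. Proof of Theorem 2.5

The main step is to store both bounds in one channel.

**Lemma E.1.** *Let all bounds lie in $[-R,R)$, let $N\ge2$ be an integer, and let $0<\gamma<1/N$. Call a variable good if $(l_j+R)/2R$ avoids the open intervals $(i/N-\gamma,\,i/N)$, $1\le i\le N$. A selective network with biases and primal width two can do the following.*

*After $2N$ initial layers, it can repeatedly evaluate an approximation $\tilde x$ of $\Pi(v)$ and supply $G\tilde x$ to the dual update, using $2N+1$ layers each time. Here $v$ is any fixed linear combination of $c$ and the channels of $G^\top Y$, with $Y$ held constant during the evaluation. The error is at most $4R/N$ at good variables, and $\|\tilde x\|_\infty\le2R$ always.*

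*Proof.* Rescale $l,u,v$ by the map $t\mapsto(t+R)/2R$, and call the rescaled bounds $a,b\in[0,1)$.

*Encoding.* Start from $(p,s)=(a,b)$. For $i=1,\dots,N$, apply

$$p\leftarrow\max\Big(p,\frac iN-\gamma\Big),\qquad\text{then}\qquad (p,s)\leftarrow\Big(\max\Big(p,\frac iN\Big),\ s+\frac2\gamma\Big(\frac iN-p\Big)^+\Big).$$

Each step takes one layer. In terms of the values before the step, the channels are

$$\big[(p-i/N+\gamma)^+,\ s\big]\qquad\text{and}\qquad\big[(p-i/N)^+,\ s+2(1-p)/\gamma\big].$$

The second channel is nonnegative in both cases, and the new $(p,s)$ is an affine function of the two channels.

A good variable has $a\in[(i-1)/N,\ i/N-\gamma]$ for some $i$. It is unchanged before round $i$, and its $s$ increases by exactly $2$ in each of the rounds $i,\dots,N$. So it ends with $s=b+2(N-i+1)$. Consequently

$$b=\operatorname{dist}(s,\{2,4,\dots,2N\}),\qquad\Big|a-\Big(1-\frac s{2N}\Big)\Big|\le\frac2N .$$

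Every variable, good or not, ends with $s\in[0,2N+1]$. From now on one channel holds $s$.

*Evaluation.* Start from $q=s-2$. For $j=2,\dots,N$, apply

$$q\leftarrow\min(q,2j-s),\qquad q\leftarrow\max(q,s-2j).$$

For $s\ge2$, induction gives $q=\operatorname{dist}(s,\{2,\dots,2j\})$ after step $j$. For $s<2$, the value stays at $s-2$. Finish with

$$q\leftarrow\min(q,v),\qquad q\leftarrow\max\Big(q,1-\frac s{2N}\Big).$$

The result lies in $[-1/(2N),1]$. At a good variable it is within $2/N$ of $\max(\min(b,v),a)$, which is the rescaled projection.

Each of these $2N$ operations takes one layer, because $\max(q,\ell)=\ell+(q-\ell)^+$ and $\min(q,\ell)=\ell-(\ell-q)^+$. The second channel stores the ReLU term, and the next layer recovers $\ell$ from $s$ and $v$. Only that channel receives $c$. After the last operation, $\tilde x$ is an affine function of the two channels.

One more layer adds $1$ to the second channel. Its dual update sees $G\mathbf 1$ in $GX^{k+1}-GX^k$, so it can form $G\tilde x$. ∎

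To prove the theorem, choose $R$ so that, with probability at least $1-\epsilon/3$, the dimensions and the absolute values of all data are below $R$. We work on this event.

Let $z_\delta$ be the saddle point of $L+\frac\delta2\|x\|^2-\frac\delta2\|y\|^2$ on $\mathcal Z$, and let $z^*$ be the least-norm optimal pair. Adding their optimality conditions gives $\langle z_\delta,z_\delta-z^*\rangle\le0$, so $\|z_\delta\|\le\|z^*\|$. Every limit point as $\delta\to0$ is optimal, and hence $z_\delta\to z^*$. Fix $\delta$ so that $\|z_\delta-z^*\|\le\epsilon/4$ outside a further event of probability at most $\epsilon/3$.

Starting from $y=0$, consider the iteration

$$x(y)=\Pi\big((G^\top y-c)/\delta\big),\qquad y\leftarrow\big(y+\eta(h-Gx(y)-\delta y)\big)^+ .$$

This is projected gradient ascent on the regularized dual function. That function is $\delta$-strongly concave, and its gradient is $(\delta+\|G\|_2^2/\delta)$-Lipschitz. Its maximizer $y_\delta=(h-Gx(y_\delta))^+/\delta$ is uniformly bounded on our event. For a small fixed $\eta$, a fixed number of steps therefore brings $(x(y),y)$ within $\epsilon/4$ of $z_\delta$.

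Implement these steps by Lemma E.1, with one dual channel. The steps are uniformly Lipschitz. So for large $N$ the result changes by at most $\epsilon/4$, provided all variables are good. As $\gamma\downarrow0$, the excluded open intervals decrease to the empty set. For small $\gamma$, all variables are thus good outside an event of probability at most $\epsilon/3$. Finally, Lemma C.1 gives a PDHG-Net with biases at a further cost of $\epsilon/4$. ∎

## F. Proof of Theorem 2.6

Choose one of the four probes uniformly at random. Let $\kappa$ be its cost, and let $S$ be the axis-parallel square of side two centered at its pair of bounds. Draw $\omega=(a,b)$ uniformly from $S$. The instance is $\mathcal M(a,b,\kappa)$, and its label is the pair $z^*$ of Appendix D.1.

### F.1 Lower Bounds

For a given probe, let $\psi(\omega)\in\mathbb R^2$ be the output at variables 25 and 26, projected onto $S$. For any optimal label, (5) and $\operatorname{diam}S=2\sqrt2$ give

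$$\min\big(8,\|Z-z^*\|^2\big)\ge\|\psi(\omega)-\omega\|^2 . \tag{6}$$

Suppose $C\subseteq S$ is convex, with area $|C|$, and $\psi$ is constant on each chord of $C$ in some fixed direction. A chord of length $\ell$ contributes at least $\ell^3/12$ to the integral of $\|\psi(\omega)-\omega\|^2$. The chords are indexed by a transverse interval of length at most $2\sqrt2$. By Hölder's inequality,

$$\int_C\|\psi(\omega)-\omega\|^2\,d\omega\ge\frac1{12}\int\ell(t)^3\,dt\ge\frac{|C|^3}{96}. \tag{7}$$

*Width one.* By Lemma D.1, $\psi$ depends on $\omega$ only through $f_1$, which is a function of one affine form. So (7) applies to $C=S$. The mean of the right side of (6) is therefore at least $\frac14\cdot\frac{64}{96}=\frac16$. Since the left side of (6) is bounded, convergence in probability is excluded too.

*Width two.* Pad every primal layer to two channels. If $k_*=\infty$, variables 25 and 26 have equal outputs, so $\mathcal L\ge\mathbb E(b-a)^2/2\ge2$.

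Otherwise, fix a probe at which $f_{k_*}$ has a zero coordinate, with its $\kappa$ and $S$. Let $\Omega_k$ be the set of $\omega$ at which all channels of $f_1(\omega,\kappa),\dots,f_k(\omega,\kappa)$ are positive, and let $\Omega_0=\mathbb R^2$. The pre-activations of layer $k$ are affine on $\Omega_{k-1}$, so every $\Omega_k$ is convex.

The center of $S$ is not in $\Omega_{k_*}$. By convexity, $\Omega_{k_*}$ is disjoint from its reflection through that center. Hence $|S\setminus\Omega_{k_*}|\ge2$.

For each $k\le k_*$, split $S\cap(\Omega_{k-1}\setminus\Omega_k)$ into two convex pieces. On the first, channel one of layer $k$ is zero. On the second, channel one is positive and channel two is zero. On either piece $f_k$ is a function of a single affine form. By Lemma D.1, so is $\psi$, and (7) applies.

There are at most $2K$ pieces, and their total area is at least two. The probe is chosen with probability $1/4$, and $|S|=4$. By convexity of $t\mapsto t^3$,

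$$\mathcal L\ge\frac1{16}\sum_C\frac{|C|^3}{96}\ge\frac1{16\cdot96}\cdot\frac{2^3}{(2K)^2}=\frac1{768K^2}.$$

### F.2 Upper Bounds

Three projections solve every instance in the support.

1. Compute $x'=\Pi(-6c)$ and $y'=(-Gx')^+$. Variables 25 and 26 cancel, so $g^\top x'=12$. Hence $y'=(0,3/2)$, which gives $g=-\frac{16}3G^\top y'$ and $y^*=\frac{16}3y'$.
2. Compute $x''=\Pi(-20(c+g))$ and $y''=(-Gx'')^+$. Here $g^\top x''=-r$, where $r=12+2(b-a)\in[12,24]$. Hence $rg=64\,G^\top y''$.
3. Compute $\Pi\big(-20(c+g)+rg/6\big)$. Since $|rg_j/6|\le8$, every variable with $c_j+g_j\ne0$ goes to its optimal bound. Probe I receives $r/6$ and probe IV receives $0$. The result is $x^*$.

Each projected vector is a fixed linear combination of $c$, $G^\top y'$ and $G^\top y''$. Two dual channels hold $y'$ and $y''$.

At width three, one initial layer and three copies of (2) give an exact selective network of depth ten, without biases. Padding and Lemma C.1 then prove part 3.

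At width two, apply Lemma E.1 with $R=6$. The depth is $8N+3$. The three steps have absolute Lipschitz constants, so the output error is $\mathcal O(1/N)$ when all variables are good. On every instance in the support, the output error is bounded by an absolute constant. Choose $\gamma$ so that some variable fails to be good with probability at most $N^{-2}$. Then $\mathcal L=\mathcal O(N^{-2})$. For large $K$, take $N=\lfloor(K-3)/8\rfloor$ and apply Lemma C.1. This proves the upper bound in part 2. ∎
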